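# Bi–Directional Context Pruning in Near–Linear Time, with Tight Bounds for Any Number of Directions

Claude

*Autonomous unpublished manuscript*

***Abstract*— An optimal uni–directional context tree for $n$ data symbols can be found in linear time, however long its contexts. With two directions there can be order $n^2$ different context–induced subsequences, and the known pruning algorithms weigh all of them. We show that this is unnecessary. When each context is charged a penalty plus the loss of the best of finitely many actions, an optimal bi–directional context set can be found in $O(n\log^3 n)$ time. For $m\ge2$ directions and contexts of length up to $k\le n$, we find an optimal context tree in time $nk^{m-2}$, up to logarithmic factors. Under the Strong Exponential Time Hypothesis, this bound admits no polynomial improvement. For code lengths, the same time suffices to come within any fixed $\varepsilon$ bits per context of the optimum. This yields a twice–universal code for bi–directional context sets of unrestricted depth, with near–linear encoding and decoding time.**

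## I. Introduction

Consider data $x_1,\dots,x_n$ over a finite alphabet $\mathcal X$. In the multi–directional framework of Ordentlich, Weinberger, and Weissman [1], each position $i$ comes with $m$ context formation sequences $\mathbf y^{(i)}_1,\dots,\mathbf y^{(i)}_m\in\mathcal Y^k$, where $k\le n$ is the maximum context length. These may be the pasts of $m$ tracks, or the symbols to the left and right of $x_i$. A context $\mathbf s$ is an $m$–tuple of strings of length at most $k$. It selects the set $I(\mathbf s)$ of positions whose formation sequences begin with these strings.

A *split* in direction $j$ replaces a context by the $|\mathcal Y|$ contexts that extend its $j$-th string by one symbol. Repeated splits, starting from the empty context, produce a context tree $T$. If $T$ has $\sigma(T)$ splits, its cost is

$$L(T)=\sum_{\text{leaves }\mathbf s}\lambda(I(\mathbf s))+c\,\sigma(T), \tag{1}$$

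where $\lambda$ is a weight function with $\lambda(\emptyset)=0$, and $c\ge0$. *Pruning* is the problem of minimizing (1). The formulation in [1] has $c=0$, while $c>0$ accounts for describing the tree in a two–part code. For $m=2$, every exhaustive and disjoint context set is the leaf set of a tree [1, Lemma 2.1], so pruning optimizes over all such sets. For $m\ge3$ this fails [1], and we optimize over trees.

For $m=1$, suffix trees give linear time pruning at unrestricted depth [2]. For $m\ge2$, the dynamic program of [1], which builds on [3], visits up to $n(k+1)^m$ occurring contexts. The same recursion is used for dyadic decision trees [4], [5]. Fernández, Viola, and Weinberger [6] accelerate it for $m=2$ with a two–directional analogue of the compact suffix tree. However, any method that weighs each distinct set $I(\mathbf s)$ needs order $n^m$ steps in the worst case.

In this work we pass this barrier for two classes of weights. A *finite–action* weight has the form

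$$\lambda(I)=\min_{u\in\mathcal U}\sum_{i\in I}\ell(x_i,u)+\gamma\,1(I\ne\emptyset), \tag{2}$$

with $\mathcal U$ finite, real losses $\ell$, and $\gamma\ge0$. Penalized prediction error is of this form. So is the penalized estimate of denoising loss, when the actions are the single–symbol denoising rules. (The weight in [1, Eq. (6)], which perturbs the counts instead of adding a penalty, is not covered.) A *smooth* weight is a function $f$ of the vector $\mathbf v$ of symbol counts such that

$$|f(\mathbf v+\mathbf 1_x+\mathbf 1_{x'})-f(\mathbf v+\mathbf 1_x)-f(\mathbf v+\mathbf 1_{x'})+f(\mathbf v)|\le C\left(\frac1{1+|\mathbf v|}+\frac{1(x=x')}{1+v_x}\right), \tag{3}$$

where $\mathbf 1_x$ is a unit vector and $|\mathbf v|$ is the total count. The Krichevskii–Trofimov (KT) code length is smooth.

For finite–action weights and $c=0$, we prune exactly in $O(n\log^3n)$ time when $m=2$ (Theorem 3.2), and in $\tilde O(nk^{m-2})$ time in general (Theorem 4.5). For both classes and any $c$, we obtain an excess of at most $\varepsilon$ per split in $\tilde O(nk^{m-2}/\varepsilon)$ time. Theorem 5.1 gives a matching conditional lower bound for the exact problem, so two is the largest number of directions for which near–linear exact pruning is possible at every depth. The gains concern long contexts: for logarithmic $k$, the earlier recursion is already near–linear.

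Throughout, $m\ge2$, $|\mathcal X|$, $|\mathcal Y|$, $|\mathcal U|$, $c$, and $C$ are constants, logarithms are binary, and $\tilde O$ hides powers of $\log n$. Arithmetic operations and evaluations of $f$ take unit time. The formation sequences are given as $m$ compact tries of size $O(n)$, which suffix trees supply in the examples above. The output is the tree, with runs of splits recorded by their lengths, together with the induced partition of the positions.

## II. Frames: Definition and structure

We begin with the barrier just mentioned.

*Example 2.1:* Let $n=mk$. Let $\mathbf y_j^{(i)}$ be the past of a binary track that equals 1 only at time $(j-1)k$, and let $x_i=j$ for $(j-1)k<i\le jk$. For $0\le a_j<k$, the context $(0^{a_1},\dots,0^{a_m})$ has count vector $(k-a_1,\dots,k-a_m)$. Thus $(n/m)^m$ different count vectors occur. A weight given only by an oracle could be zero everywhere except at one of them, so some assumption on $\lambda$ is necessary for faster pruning.

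In the uncompacted trie of direction $j$, each internal node designates as *heavy* one child with the largest number of positions below it. The trie decomposes into heavy paths, each ending at depth $k$, and each $\mathbf y_j^{(i)}$ meets at most $1+\log n$ of them [7]. We work with one path from each direction, as is done for maximum agreement subtrees in [8].

For an $m$–tuple $F=(P_1,\dots,P_m)$ of heavy paths, let $I_F$ consist of the positions $i$ such that $\mathbf y_j^{(i)}$ meets $P_j$ for every $j$. We call $F$ a *frame* if $I_F\ne\emptyset$. Then

$$\sum_F|I_F|\le n(1+\log n)^m, \tag{4}$$

and the frames can be listed by sorting, in $O(n\log^{m+1}n)$ time.

For $i\in I_F$, let $p_j(i)$ be the length of the longest prefix of $\mathbf y_j^{(i)}$ on $P_j$. A context whose strings lie on $P_1,\dots,P_m$ is identified with the vector $\mathbf a$ of their lengths. With vectors ordered componentwise,

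$$I(\mathbf a)=\{i\in I_F:\mathbf p(i)\ge\mathbf a\}.$$

Trees may now be rooted at any context. Two trees are *equivalent* if their leaves select the same nonempty sets.

*Lemma 2.2:* Let $\mathbf b\le\mathbf a$ be contexts of a frame with $I(\mathbf a)=I(\mathbf b)$.

1. Every tree rooted at $\mathbf b$ has an equivalent tree rooted at $\mathbf a$ with no more splits.
2. Every tree $T$ rooted at $\mathbf a$ has an equivalent tree $T'$ rooted at $\mathbf b$. If $a_j-b_j\le\eta\,(p_j(i)-a_j)$ for all $j$ and all $i\in I(\mathbf a)$, one can ensure $\sigma(T')\le(1+\eta)\sigma(T)$.

*Proof:* For the first part, restrict every node to $\mathbf a$. A split whose outcome is fixed by $\mathbf a$ is replaced by its compatible child.

For the second part, prepending the splits from $\mathbf b$ to $\mathbf a$ gives an equivalent tree. To bound the number of splits, assume $I(\mathbf a)\ne\emptyset$, since otherwise a single leaf suffices. Treat the directions one at a time, and let $g=\min_{i\in I(\mathbf a)}p_j(i)-a_j$.

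If the current tree has at least $g$ splits in direction $j$, prepend the required $a_j-b_j\le\eta g$ splits. Otherwise, all its splits in direction $j$ occur at depths below $a_j+g$, and they send every position to the heavy child. Contract these splits and set the $j$-th length to $b_j$ throughout. In both cases the number of splits in direction $j$ grows by a factor of at most $1+\eta$, and the other directions gain none. □

**The grid of a frame.** We use an *exact mode* for finite–action weights with $c=0$, and an *approximate mode* with accuracy $\varepsilon\in(0,1]$. For the latter, put

$$\eta=\frac{\varepsilon}{2(c+1)(1+m\log n)},\qquad d_0=0,\qquad d_{r+1}=\lfloor(1+\eta)(d_r+1)\rfloor .$$

Every integer $g\ge0$ satisfies $g\le d_r\le(1+\eta)g$ for some $r$, and only $\tilde O(1/\varepsilon)$ of the $d_r$ are at most $k$.

In direction $j$, a position $i\in I_F$ *contributes* the depth $p_j(i)+1$. In approximate mode it also contributes the depths $p_j(i)-d_r$. Depths that do not occur on $P_j$ are discarded. Let $G_j$ consist of the contributed depths and the starting depth of $P_j$. The *grid* is $G_1\times\dots\times G_m$. A node is a *boundary node* if at least one coordinate has its least possible value.

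Write $N=|I_F|$, and let $M$ be $N+1$ plus the number of contributions. Then $|G_j|\le\min(M,k+1)$. We have $M=O(N)$ in exact mode and $M=\tilde O(N/\varepsilon)$ in approximate mode.

Let $\lfloor\mathbf a\rfloor_F$ denote $\mathbf a$ rounded down to the grid. Rounding preserves $I(\mathbf a)$, because the depths $p_j(i)+1$ are contributed. In approximate mode, $\mathbf b=\lfloor\mathbf a\rfloor_F$ also satisfies the inequality in Lemma 2.2, by the choice of the $d_r$.

**The path problem.** Consecutive elements $g<g'$ of $G_j$ form a *step* in direction $j$. Position $i$ *leaves* at this step if $p_j(i)+1=g'$. Taking the step from a node $\mathbf a$ to a node $\mathbf a'$ amounts to $g'-g$ splits, and only the last can have non–heavy children lying in a frame. Such a *side child* has length vector $\mathbf a'$ in a frame $F'$. This frame differs from $F$ only in its $j$-th path, which starts at depth $g'$. All positions of $I_{F'}$ leave at the step.

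We shall assign a value $V_F$ to each boundary node, processing frames in decreasing order of the sum of their starting depths. The *cost* of the above step is

$$c(g'-g)+\sum_{F'}V_{F'}(\lfloor\mathbf a'\rfloor_{F'}), \tag{5}$$

where the sum runs over the side children. The arguments are boundary nodes of frames already processed.

A *path* is a possibly empty sequence of increasing steps. Its *value* is the sum of its step costs plus $w(\mathbf t)=\lambda(I(\mathbf t))$, where $\mathbf t$ is its last node. Let $U(\mathbf a)$ be the least value of a path from $\mathbf a$. To *solve* a frame is to find, for every boundary node $\mathbf a$, a path whose value $V_F(\mathbf a)$ satisfies

$$V_F(\mathbf a)=U(\mathbf a)\ \text{ in exact mode},\qquad V_F(\mathbf a)\le\min\{w(\mathbf a),U(\mathbf a)+\eta\}\ \text{ in approximate mode}.$$

The paths are stored implicitly, so that any one can be listed in $O(M)$ time.

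*Lemma 2.3:* Once all frames are solved, one can output, in time $O(\sum_F M\log n)$, a tree $\hat T$ that is optimal in exact mode and satisfies $L(\hat T)\le L(T)+\varepsilon\sigma(T)$ for all trees $T$ in approximate mode.

*Proof:* Follow the stored path from a boundary node $\mathbf a$. At each side child, attach the recursively constructed tree of its rounded node, restricted as in Lemma 2.2. The result costs at most $V_F(\mathbf a)$. In particular, $V_F(\mathbf a)=0$ when $I(\mathbf a)=\emptyset$.

Restriction is carried out by taking the componentwise maximum of the actual context and each node of the stored path. Two contexts of the same frame have a common extension, so they cannot root disjoint subtrees. Each frame is therefore entered at most once, which gives the time bound.

Now let $r$ be the length of the longest chain of side frames below $F$, so that $r\le m\log n$. In approximate mode we show by induction that, for every tree $T$ rooted at a boundary node $\mathbf a$,

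$$V_F(\mathbf a)\le L(T)+e_r\sigma(T),\qquad e_r=(c+1)\big((1+\eta)^{r+1}-1\big).$$

For a single leaf this follows from $V_F\le w$. Otherwise, follow the heavy children in $T$ and round the resulting contexts down to the grid. This gives a path with the same final weight and no more splits. Its steps use the rounded side children of $T$, since the grid of a side frame is coarser in every direction it shares with $F$. All other subtrees hanging off the path select no positions and have nonnegative cost.

By Lemma 2.2 and induction, the term of (5) for a side subtree $T_1$ is at most

$$L(T_1)+\big(c\eta+(1+\eta)e_{r-1}\big)\sigma(T_1)\le L(T_1)+e_r\sigma(T_1).$$

The error $\eta\le e_r$ of the frame itself is charged to the root split of $T$. This completes the induction, and $e_r\le\varepsilon$ by the choice of $\eta$. In exact mode splits are free, and the same argument has no error terms. □

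Two steps in different directions are *coupled* if some position leaves at one of them and contributes the upper depth of the other. There are $O(M)$ coupled pairs. Our algorithms rest on this sparsity and on two properties.

**(P1)** The cost of a step does not change when another coordinate takes a step not coupled with it. Indeed, the rounding in (5) changes only at depths contributed by positions of $I_{F'}$.

**(P2)** No position leaves at two uncoupled steps in different directions.

## III. Bi–directional pruning

Let $m=2$, in exact mode. Number the grid columns by $a$ and its rows by $b$, starting from zero. For an action $u$, put

$$w_u(a,b)=\gamma+\sum_{i\in I(a,b)}\ell(x_i,u).$$

Let $U_u$ be the least path value with final weight $w_u$, except that the upper corner of the grid keeps its true weight $w$. Then $U=\min_uU_u$. Indeed, $\min_u w_u$ can exceed $w$ only at nodes selecting no positions, and from such a node the upper corner is reached at no cost and has weight zero.

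Fix $u$. Let $R(a,b)$ be the cost of moving along row $b$ from column 0 to column $a$, and let $g(a,b)$ be the cost of the step from $(a,b)$ to $(a,b+1)$. Define

$$Y_b(a)=R(a,b)+U_u(a,b),\qquad W_b(a)=R(a,b)+w_u(a,b),$$
$$D_b(a)=R(a,b)+g(a,b)-R(a,b+1).$$

A path first moves along its row, and then stops or changes rows. Hence, below the last row,

$$Y_b(a)=\min_{a'\ge a}\min\{W_b(a'),\ D_b(a')+Y_{b+1}(a')\}. \tag{6}$$

Cut the columns into *blocks* at the steps coupled with the step from row $b$ to row $b+1$. By (P1) and (P2), both $D_b$ and $W_b-W_{b+1}$ are constant on each block. There are $O(N)$ blocks over all rows. Running sums over the coupled pairs and the leaving positions give these constants in $O(N\log N)$ time.

The function $Y_b$ may change in many places from one row to the next. We therefore store an array $H$ whose suffix minima are $Y_b$.

*Algorithm 3.1:*

1. For the last row $b$, set $W=H=W_b$. Replace the last entry of $H$ by the value of $R+w$ at the upper corner. Record $U_u(0,b)=\min H$.
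2. For each remaining row $b$, in decreasing order:
   - (a) At the right end $e$ of each block, set $H(e)=\min_{a\ge e}H(a)$.
   - (b) On each block, add $D_b$ to $H$ and add $W_b-W_{b+1}$ to $W$.
   - (c) Replace $H$ by the entrywise minimum of $H$ and $W$.
   - (d) Record $U_u(0,b)=\min H$.
3. For each column $a$, record $U_u(a,0)=\min_{a'\ge a}H(a')-R(a,0)$.

*Theorem 3.2:* For finite–action weights and $c=0$, an optimal bi–directional context set can be found in $O(n\log^3n)$ time, for every $k$.

*Proof:* Suppose the suffix minima of $H$ are $Y_{b+1}$. Operation (a) preserves them. Afterwards, $Y_{b+1}(a)$ is the minimum of $H$ from $a$ to the end of its own block. Since $Y_{b+1}$ is nondecreasing and $D_b$ is constant on blocks, the suffix minima after (b) are those of $D_b+Y_{b+1}$. After (c) they are $Y_b$, by (6).

Every update in (b) and (c) applies, on an interval, a map of the form

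$$(H,W)\mapsto(\min\{H+p,\,W+q\},\ W+r),$$

where $q=\infty$ is allowed. These maps are closed under composition and commute with componentwise minima. A standard balanced tree, with interval minima and a pending map at each node, thus performs each update or query in $O(\log N)$ time.

To recover paths, label each value with the node at which it entered $H$, and label each pending $q$ with its row. A query then identifies a node reached by moving along the current row and up one column. If the value entered through (a), the path continues with the answer recorded by that operation. Otherwise it stops.

A frame is thus solved in $O(N\log N)$ time. The theorem follows from (4), Lemma 2.3, and [1, Lemma 2.1]. □

## IV. Multi–directional pruning

Section III used both the planar grid and the linearity of the losses. We now remove these restrictions by finding a small set of candidate endpoints and connecting them by a sparse network. Such networks go back to work on rectilinear shortest paths [9], and we use the two–hop form of [10]. Approximating a smooth function of counts by linear functions is related to the approach of [11].

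Fix a frame and write $K=(k+1)^{m-2}$. For a finite–action weight we treat each action separately, with

$$w(\mathbf t)=\sum_{i\in I(\mathbf t)}\ell(x_i,u)+\gamma\,1(I(\mathbf t)\ne\emptyset),$$

and take the best result at the end.

*Lemma 4.1:* After $\tilde O(MK)$ preprocessing, the symbol counts at any node and the cost of any axis–parallel path are available in $\tilde O(1)$ time.

*Proof:* The counts are dominance queries, answered by range trees [12]. For the costs, build a balanced binary tree over the steps of each direction. Suppose the steps below a tree node take part in $d$ coupled pairs. By (P1), their total cost, as a function of the other coordinates, is described by a table with at most $(1+d)K$ entries. On each level the numbers $1+d$ sum to $O(M)$. Each entry is computed from the two child tables, or from (5). Any axis–parallel path is covered by $O(\log n)$ tree nodes. □

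*Mark* all boundary nodes and all corners of grid squares formed by two coupled steps. There are $O(MK)$ marked nodes. Call a pair $\mathbf a\le\mathbf t$ *flat* if all paths from $\mathbf a$ to $\mathbf t$ have the same cost.

*Lemma 4.2:* If $\mathbf a$ is marked and $\mathbf t\ge\mathbf a$, some cheapest path from $\mathbf a$ to $\mathbf t$ is cut by its marked nodes into pieces whose endpoints form flat pairs.

*Proof:* Choose a cheapest path with as many marked nodes as possible. Inside one piece, exchange two consecutive steps in different directions. The node between them is unmarked, so the steps are uncoupled, and (P1) shows that the cost is unchanged. By maximality, the new intermediate node is also unmarked. The argument can therefore be repeated, and such exchanges connect all paths between the endpoints of the piece. □

It remains to locate good endpoints. Halve each $G_j$ recursively, to depth at most $h=\lceil\log(k+1)\rceil$. A *box* is a product $B=B_1\times\dots\times B_m$ of intervals arising in this way. Its *children* are obtained by replacing some of its sides by halves.

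Let $v_x(\mathbf t)$ count the symbol $x$ in $I(\mathbf t)$, and let $v_*(\mathbf t)=|I(\mathbf t)|$. If $B$ has upper corner $\mathbf e$, let $\Delta_{j,x}$ be the increase in $v_x$ when the $j$-th coordinate of $\mathbf e$ is lowered to $\min B_j$. The *interaction* of $B$ is

$$\iota(B)=\sum_{j<j'}\ \sum_{x\in\mathcal X\cup\{*\}}\frac{\Delta_{j,x}\,\Delta_{j',x}}{1+v_x(\mathbf e)}. \tag{7}$$

Given $0<\theta\le1/2$, call $B$ *calm* if it has no marked node and $\iota(B)\le\theta$. Otherwise call it *rough*. Put $\delta=4C\theta$ for smooth weights and $\delta=0$ for finite–action weights.

*Lemma 4.3:*

1. A box contained in a calm box is calm.
2. In a calm box, step costs do not depend on the other coordinates. Moreover, changing one coordinate between two given values changes $w$ by amounts that differ by at most $\delta$ over all choices of the other coordinates.
3. There are $\tilde O((M+N/\theta)K)$ rough boxes.

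*Proof:* A calm box contains no coupled pair of steps, so (P1) gives the claim on costs. By (P2), a position leaves in at most one direction inside the box. Consequently, for $\mathbf t\in B$, there is a disjoint decomposition

$$I(\mathbf t)=A\cup J_1(t_1)\cup\dots\cup J_m(t_m),\qquad A=I(\mathbf e), \tag{8}$$

in which $J_j$ depends only on $t_j$ and shrinks as $t_j$ grows. Passing to a smaller box cannot increase the numerators in (7) or decrease the denominators. This proves the first part.

For the second part, regard $w$ as a set function. Let $J=J_j(t_j)$, and let $J'$ be the union of the other sets $J_{j'}(t_{j'})$. Put

$$E(J,J')=w(A\cup J\cup J')-w(A\cup J)-w(A\cup J')+w(A).$$

For a smooth weight, $E$ is a sum of second differences, one for each pair in $J\times J'$, taken at count vectors no smaller than that of $A$. Hence (3) gives $|E|\le C\iota(B)\le C\theta$. For a single action the linear part cancels. The penalty cancels too, unless $A$ is empty and both $J$ and $J'$ are nonempty, which would force $\iota(B)\ge1$. The difference to be bounded is a signed sum of four values of $E$.

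For the third part, at most $O(MK(h+1)^m)$ boxes contain a marked node. In every other rough box, some term of (7) is $\Omega(\theta)$. Fix that term's indices $j,j',x$, the halving levels of all sides, and the sides outside directions $j,j'$. There are $\tilde O(K)$ such choices.

Also fix $B_{j'}$ for the moment, and let $N'$ positions leave at steps inside it. Then $\Delta_{j',x}\le N'$, so

$$\sum_{B_j}\min\Big\{1,\frac{\Delta_{j,x}\Delta_{j',x}}{1+v_x(\mathbf e)}\Big\}\le N'\sum_{B_j}\log\frac{1+v_x(\mathbf e)+\Delta_{j,x}}{1+v_x(\mathbf e)}\le N'\log(1+N).$$

The first inequality uses $\min(1,y)\le\log(1+y)$. The second holds because the intervals $B_j$ are disjoint and $v_x$ is monotone along a line. The numbers $N'$ sum to at most $N$ over the choices of $B_{j'}$. Thus the term is $\Omega(\theta)$ for only $\tilde O(N/\theta)$ pairs $(B_j,B_{j'})$. □

The *$j$–edge* of a box is its edge in direction $j$ through its lower corner. On any axis–parallel segment, let $\psi(\mathbf t)$ be the cost from the start of the segment to $\mathbf t$, plus $w(\mathbf t)$. The *hub* of a box has as its $j$-th coordinate the least element of the upper half of $B_j$, or the only element if $|B_j|=1$.

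*Algorithm 4.4:*

1. Starting from the whole grid and descending through rough boxes, list the family $\mathcal B$ of all rough boxes and their children.
2. For each $j$ and each $B\in\mathcal B$, in increasing order of $|B_j|$, choose $\beta_j(B)\in B_j$. If $|B_j|=1$ there is no choice. Otherwise, consider each half $Q$ of the $j$–edge of $B$.
   - If $Q$ is rough, set $B'=Q$.
   - If $Q$ is calm, enlarge its other sides, one side and one level at a time, and let $B'$ be the last calm box obtained.

   Of the two values $\beta_j(B')$, keep the one with smaller $\psi$ on the $j$–edge of $B$.
3. Let $Z$ contain the marked nodes and, for each calm $B\in\mathcal B$, its lower corner and the node $\boldsymbol\beta(B)=(\beta_1(B),\dots,\beta_m(B))$.
4. Join each $\mathbf z\in Z$ to the hub of every box containing it, whenever the two nodes are distinct and comparable. Direct the arc upward, and give it the cost of the path that changes the coordinates in order.
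5. In this acyclic network, allow stopping at any node at cost $w$, and compute a best route from every boundary node.

The search in step 1 reaches every rough box, by Lemma 4.3. In step 2 the enlargement eventually includes a boundary node. Hence $B'$ is rough or a child of a rough box, and $\beta_j(B')$ has already been computed.

*Theorem 4.5:* Let $m\ge2$.

1. For finite–action weights and $c=0$, an optimal $m$–directional context tree can be found in $\tilde O(nk^{m-2})$ time.
2. For finite–action or smooth weights, $c\ge0$, and $0<\varepsilon\le1$, one can find in $\tilde O(nk^{m-2}/\varepsilon)$ time a tree $\hat T$ with
$$L(\hat T)\le\min_T\{L(T)+\varepsilon\sigma(T)\}.$$

*Proof:* We first bound the error of the candidates. In step 2, $Q$ and the $j$–edge of $B'$ either coincide or are parallel segments of a calm box. Transferring a choice between them loses at most $\delta$, by Lemma 4.3. By induction on the halving levels, $\beta_j(B)$ minimizes $\psi$ on the $j$–edge of $B$ to within $h\delta$.

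For a calm $B\in\mathcal B$ with lower corner $\mathbf b$, let $\phi(\mathbf t)$ be the cost from $\mathbf b$ to $\mathbf t$ plus $w(\mathbf t)$. This cost does not depend on the path. Replacing the coordinates of any $\mathbf t\in B$, one at a time, by those of $\boldsymbol\beta(B)$ gives

$$\phi(\boldsymbol\beta(B))\le\phi(\mathbf t)+m(h+1)\delta. \tag{9}$$

Next, let $\mathbf z\le\mathbf z'$ belong to $Z$. The hub of the smallest box containing both lies between them, so the network has a route from $\mathbf z$ to $\mathbf z'$. If the pair is flat, this route is a cheapest path.

Take an optimal path from a boundary node $\mathbf a$ to its endpoint $\mathbf t$, chosen as in Lemma 4.2. The network reproduces its cost up to its last marked node $\mathbf z$. If $\mathbf z=\mathbf t$, there is no error.

Otherwise, consider the smallest box containing $\mathbf z$ and $\mathbf t$, which is rough. Halve all its nontrivial sides, keeping $\mathbf t$. The new lower corner is at least $\mathbf z$. Continue halving until the box is calm, which must happen because $\{\mathbf t\}$ is calm. We obtain a calm $B\in\mathcal B$ containing $\mathbf t$, with lower corner $\mathbf z\le\mathbf b\le\mathbf t$.

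Since $(\mathbf z,\mathbf t)$ is flat, the optimal path may be rerouted along any path from $\mathbf z$ to $\mathbf b$ and then to $\mathbf t$. The network contains a route from $\mathbf z$ through $\mathbf b$ to $\boldsymbol\beta(B)$. By (9), the computed value is at most

$$U(\mathbf a)+m(h+1)\delta.$$

It is also at most $w(\mathbf a)$, and it is the value of an actual path.

For finite–action weights take $\theta=1/2$, which gives no error. For smooth weights take $\theta=\min\{1/2,\ \eta/(4Cm(h+1))\}$. In both cases the frame is solved.

Roughness is tested using Lemma 4.1 and a search tree holding the boxes that contain marked nodes. Every box and every element of $Z$ is handled in $\tilde O(1)$ time. The frame therefore takes $\tilde O((M+N/\theta)K)$ time. Summing with (4) and applying Lemma 2.3 proves both parts. □

## V. A matching lower bound

The Strong Exponential Time Hypothesis (SETH) [13] implies that satisfiability of CNF formulas with $\nu$ variables cannot be decided in time $2^{(1-\rho)\nu}$ times a polynomial in the formula size, for any $\rho>0$.

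In the *$r$–orthogonal vectors* problem, one is given $r$ lists of $N$ vectors in $\{0,1\}^d$ and seeks one vector from each list with componentwise product zero. Under SETH, this has no $N^{r-\rho}d^{O(1)}$ time algorithm for any fixed $r\ge2$ and $\rho>0$. The reduction, due to Williams [14], divides the variables into $r$ groups and records the clauses that each partial assignment fails to satisfy.

*Theorem 5.1:* Assume SETH, and fix $m\ge3$ and $\rho>0$. There is a fixed loss table with entries in $\{0,1,2\}$ for which the following hold, with $c=0$ and $\gamma$ part of the input.

1. The optimal cost cannot be computed in $O(n^{m-1-\rho})$ time, even when the formation sequences are the pasts of $m$ binary tracks.
2. For every $\alpha\in(0,1]$, an optimal tree for general formation sequences with $k\le n^\alpha$ cannot be found in $O(n^{1+\alpha(m-2)-\rho})$ time.

*Proof:* Let $r=m-1$, and let the lists be $\mathbf v_j^0,\dots,\mathbf v_j^{N-1}$, $1\le j\le r$. Index the vector coordinates by $l\in\{0,\dots,d-1\}$. We may assume $N\ge d\ge2$. Append to each list the all–ones vector $\mathbf v_j^N$, which does not change the answer. Set

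$$k=N,\qquad\gamma=d,\qquad\Lambda=d(d+rN-1).$$

*The tracks.* Track $m$ equals 1 exactly at the multiples of $d$, including those before time 1. Position $i$ has *label* $(i-1)\bmod d$, which determines $\mathbf y^{(i)}_m$. A string in direction $m$ that is compatible with two labels consists of zeros, so it is compatible with two consecutive labels.

Choose $q\equiv1\pmod d$ with $N<q\le N+d$. For $j\le r$, track $j$ equals 1 exactly at the times $qt$ with $(j-1)d<t\le jd$. For every $j\le r$, $0\le a<N$, and label $l$, there is then exactly one position with label $l$ whose $j$-th formation sequence begins with $0^a1$. Call it $(j,a,l)$. Its other formation sequences among the first $r$ are $0^N$.

Every remaining position has $0^N$ in all the first $r$ directions, and is called an *anchor*. Take $n=O(d^2N)$ large enough that each label has more than $\Lambda+d$ anchors.

*The losses.* The actions are $\diamond$ and the pairs $(u,\pi)\in\{1,\dots,r\}\times\{0,1\}$. Position $(j,a,l)$ loses 0 under $\diamond$, and under $(u,\pi)$ it loses

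$$1+1(u=j)\big(v_j^a[l]-v_j^{a+1}[l]\big).$$

An anchor with label $l$ loses 0 under the actions $(u,l\bmod2)$, and 1 under all others. Taking a position's vector of losses as its data symbol makes the loss table fixed.

Consider a context $(0^{a_1},\dots,0^{a_r},\mathbf s_m)$ compatible with the single label $l$. The losses telescope, so its weight under the best of the actions $(u,l\bmod 2)$ is

$$d+\sum_j(N-a_j)-1+\prod_jv_j^{a_j}[l]. \tag{10}$$

Every other action loses more than $\Lambda+d$.

*The optimum.* Given $a_1,\dots,a_r$, split $a_j$ times along the zeros in each direction $j$, and then separate the labels. The first stage creates $\sum_ja_j$ leaves, each of weight $d$ under $\diamond$. By (10), the total cost is

$$\Lambda+\sum_l\prod_jv_j^{a_j}[l].$$

This is always at most $\Lambda+d$, and it equals $\Lambda$ for an orthogonal tuple.

Conversely, suppose a tree costs at most $\Lambda$. All weights are nonnegative. The anchors of label $l$ lie in one leaf, whose first $r$ strings have the form $0^{a_j(l)}$. This leaf admits only one label, since the anchors of two consecutive labels lose more than $\Lambda$ under every action.

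Every other nonempty leaf has a 1 in one of its first $r$ strings, so all its positions share one pair $(j,a)$. Let $A_j=\max_la_j(l)$. For each $a<A_j$, some position $(j,a,l)$ lies outside the anchor leaves. There are thus at least $\sum_jA_j$ other nonempty leaves, each of weight at least $d$. The total cost is at least

$$\Lambda+\sum_{l,j}\big(A_j-a_j(l)\big)+\sum_l\prod_jv_j^{a_j(l)}[l].$$

Both sums must vanish, so $A_1,\dots,A_r$ index an orthogonal tuple. Since $n=O(d^2N)$, the first part follows.

*Smaller depths.* We may assume $d\le N^\alpha$, since otherwise exhaustive search is polynomial in $d$. Divide each list into $t=O(N^{1-\alpha})$ groups of $\lceil N^\alpha\rceil$ vectors, repeating vectors if needed. Apply the construction to all $t^r$ tuples of groups, and arrange these instances in $t^{r-1}$ batches of $t$.

Within a batch, prefix every formation sequence by the $\lceil\log t\rceil$–bit index of its instance. A batch has $n=O(d^2N)$ positions and depth $O(N^\alpha)$. Adding anchors ensures $k\le n^\alpha$ within the same bound on $n$.

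A leaf meeting two instances has all its strings shorter than the index, so it consists of whole instances. Each of them loses more than $\Lambda+d$ under every action, and separating them would be cheaper. An optimal tree therefore separates the instances and is optimal on each, so its partition answers all of them. The excluded running time would solve $r$–orthogonal vectors in time

$$t^{r-1}N^{1+\alpha(r-1)-\rho}d^{O(1)}=N^{r-\rho}d^{O(1)},$$

where we may assume $\rho<\alpha(r-1)$, so that this also covers building the batches. □

The theorem concerns exact pruning. We do not know whether the second part of Theorem 4.5 is tight for $m\ge3$.

## VI. Application to compression

Let $x_i\in\mathcal X=\mathcal Y^2$ consist of two tracks. The formation sequences are their pasts, padded with a fixed symbol. Taking $k=n$ imposes no restriction, since deeper splits see only the padding. For a context set $\mathcal S$, let $\hat H_{\mathcal S}$ be the empirical conditional entropy of a symbol given its context. The following extends to two directions, up to logarithmic factors in time, the twice–universal coding result of [2].

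*Theorem 6.1:* There is a code with $\tilde O(n)$ encoding and decoding time whose length, for every sequence and every valid bi–directional context set $\mathcal S$, is at most

$$n\hat H_{\mathcal S}+\frac{(|\mathcal X|-1)|\mathcal S|}{2}\log\Big(1+\frac n{|\mathcal S|}\Big)+O(|\mathcal S|).$$

*Proof:* Describe a tree with one bit per node to identify the leaves, and one bit per split to give its direction. This takes $1+c\sigma(T)$ bits, with $c=|\mathcal Y|+1$.

Let $f$ be the KT code length [15]. Its increment on symbol $x$ is $\log\big((|\mathbf v|+|\mathcal X|/2)/(v_x+1/2)\big)$. Its second difference is therefore

$$\log\Big(1+\frac1{|\mathbf v|+|\mathcal X|/2}\Big)-1(x=x')\log\Big(1+\frac1{v_x+1/2}\Big),$$

and (3) holds with $C=3$.

The encoder finds $\hat T$ by Theorem 4.5 with $\varepsilon=1$, describes it, and arithmetically encodes the data using a KT estimator at each leaf. Using $O(\log n)$ bits of precision in the coder and in the tabulated logarithms changes $C$ and the total length by $O(1)$.

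On $t$ symbols, the KT code length exceeds $t$ times the empirical entropy by at most $\frac{|\mathcal X|-1}2\log(1+t)+O(1)$ [15]. Compare $\hat T$ with a tree representing $\mathcal S$, and sum over its leaves. Concavity of the logarithm gives the stated length.

It remains to find each symbol's context quickly when decoding. Comparison with the single–leaf tree shows that $\hat T$ has $O(n)$ nodes. In each direction their strings form a trie with $O(n)$ nodes. Following [16], assign names by doubling to all substrings of power–of–two length in this trie. Use the same dictionary for the reversed track, adding $O(\log n)$ names as each symbol is decoded.

Every nonempty string is covered by two such substrings, so a constant number of name comparisons decides whether a given node of $\hat T$ matches the current position. Since $\hat T$ has bounded degree, a centroid search finds the matching leaf with $O(\log n)$ such tests. □
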